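\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\What}{\widehat{\mathcal{W}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\CPP}{\mathcal{C}^{\mathrm{PP}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rad}{\mathfrak{r}}
\newcommand{\Tid}{\Theta_{\mathrm{id}}}
\newcommand{\Tlim}{\Theta_{\infty}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Prediction-Powered Inference Under General Distribution Shift}
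\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction-powered inference corrects machine-learning predictions with gold-standard data, but that data often comes from a different population than the one under study. We determine what can be inferred when the two populations differ by an unknown reweighting from an arbitrary class of weights bounded above and below. One algorithm gives finite-sample valid confidence sets for every such class and every predictor, and it is optimal in three senses. First, at every distribution it shrinks to an explicit set, each point of which every valid method must cover at every sample size. This set is generated by the random weights that the class can interpolate, and it can be larger than the identified set. Second, when the features take finitely many values, the algorithm matches with order $n^2$ labels whatever any valid method achieves with $n$. Third, for every class, its worst-case excess over the population bound is minimax optimal up to logarithmic factors. With prediction error $\varepsilon$, the unknown shift costs $\varepsilon$ times the Rademacher complexity of the class at sample size $\varepsilon n$.
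\end{abstract}

\section{Introduction}

Suppose an ecologist has hand-labeled a sample of last year's images and has run a classifier on all of this year's. She wants a confidence interval for this year's abundance of a species. The hand labels tell her how the classifier errs, but only on last year's population. Since then the mix of species, sites and imaging conditions has changed, and she has only a qualitative idea of how. What can she still conclude?

One option is to assume a shift for which a correction is known. Angelopoulos, Bates, Fannjiang, Jordan and Zrnic~\cite{ppi}, who introduced prediction-powered inference, give two: covariate shift with known weights, and label shift among finitely many classes. The ecologist's problem is of neither kind.

A second option is to write down a larger class of shifts and compute the identified set, meaning the values of the estimand that agree with the population distributions of the data. That calculation says nothing about how many labels are needed. It can also be misleading at every sample size, since some point-identified estimands admit no valid interval whose width tends to zero~\cite{robinsritov}.

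This paper answers the ecologist's question for every class of bounded reweightings. The class need not be convex, parametric or learnable, and nothing is assumed about the predictor or the labeled distribution. We find the exact limit of valid inference at each distribution (Theorem~\ref{thm:limit}), prove a finite-sample form of this optimality (Theorem~\ref{thm:square}), and determine the minimax rate for each class up to logarithms (Theorem~\ref{thm:rate}). The same simple procedure attains all three.

\subsection{General principle}

Prediction-powered inference averages the predictions on the target population and adds a \emph{rectifier}, the mean prediction error. Under an unknown shift, each candidate reweighting of the labeled data gives its own rectifier. The procedure has three steps.
\begin{enumerate}
\item \textbf{Screen.} Discard the reweightings under which the labeled features fail to resemble the target features.
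\item \textbf{Rectify.} For each remaining reweighting, form the interval that would be used if it were known to be correct.
\item \textbf{Combine.} Report the union of these intervals.
\end{enumerate}
Coverage involves only the true reweighting, so no penalty for the size of the class is needed. A large class does widen the union, because some of its members fit the noise in the labeled sample. This overfitting looks like a defect that a better method could remove. Our results show that none of it can be removed in the limit, and that at most logarithmic factors can be removed in the worst case.

\subsection{Further preliminaries}

A gold-standard record is $Z=(X,S,Y)\in\X\times\cS\times[0,1]$, where $\X$ and $\cS$ are Polish spaces. Here $X$ is the feature, $Y$ is the outcome, and $S$ is the attribute on which the shift depends. Covariate shift has $S=X$, label shift has $S$ equal to the true label, and joint shift has $S$ equal to both. The attribute may also be something recorded only with the gold standard.

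A \emph{shift class} is a nonempty set $\W$ of Borel functions $w:\cS\to[1,\Gamma]$. For measurability we assume that some countable $\W_0\subseteq\W$ approximates each $w\in\W$ arbitrarily well on each finite set. The class of all Borel functions into $[1,\Gamma]$ has this property. For a distribution $P$ of $Z$, write $P[h]=\E_P h(Z)$ and define the reweighted distribution $P^w$ by
\[
P^w[h]=\frac{P[w(S)h(Z)]}{P[w(S)]}.
\]

We observe $n$ i.i.d.\ labeled records from $P$. Independently, we observe the features of $N$ i.i.d.\ records from $Q=P^{w^*}$, where $w^*\in\W$ is unknown. The two empirical distributions are $P_n$ and $Q_N$, and $Q_X$ is the law of $X$ under $Q$. The estimand is $\theta^*=Q[Y]$; Section~\ref{sec:convex} treats convex risk minimizers. A fixed Borel rule $f:\X\to[0,1]$ predicts the outcome, with error $D=Y-f(X)$.

A confidence set $\C$ is a closed, measurable, possibly randomized set computed from the data. It is \emph{valid} if $\Pr(\theta^*\in\C)\ge1-\alpha$ for every $P$ and every $w^*\in\W$. The \emph{identified set} at $(P,Q)$ is
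\[
\Tid=\{P^w[Y]: w\in\W,\ X\text{ has law }Q_X\text{ under }P^w\}.
\]
Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

\subsection{Warmup: Unknown covariate shift}\label{sec:warmup}

Let $S=X$ have no atoms and let $\W$ contain all Borel functions into $[1,\Gamma]$. Then $\Tid$ is the single point $Q[\mu(X)]$, where $\mu(x)=\E[Y\mid X=x]$. Suppose that in truth $Q=P$.

Draw a very large pool of records from $P$, and give each the weight
\begin{equation}\label{eq:warm}
T=\frac{\Gamma+1}{2}+\frac{\Gamma-1}{2}\,\bigl(Y-\mu(X)\bigr).
\end{equation}
These weights depend on the outcome. However, the features in the pool are distinct, so on the pool the weights are also a function of $X$. The reweighted pool is therefore a covariate shift of the pool. Since $\E[T\mid X]$ is constant, samples from these two finite populations look like samples from $P$ and $Q_X$. Yet the reweighted mean is close to
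\[
\theta^*+\frac{\Gamma-1}{\Gamma+1}\,\E\Var(Y\mid X),
\]
so a valid confidence set must cover this value too. This is a version of the phenomenon found by Robins and Ritov~\cite{robinsritov}. Theorem~\ref{thm:limit} shows that, for every shift class, constructions of this kind are the only obstruction to inference in the limit.

\subsection{Related work}

The label-shift interval of~\cite{ppi} builds on confusion-matrix inversion~\cite{lipton}, and tighter finite-sample regions for label-shift weights appear in~\cite{lihanma}. Later work on prediction-powered inference under shift uses known weights or sufficiently accurate estimates of them~\cite{zou,multisource,design}. Particular models of joint shift are studied in~\cite{sjs,tasche}.

The ingredients of our algorithm are familiar. Aronow and Lee~\cite{aronow} optimize a weighted mean over bounded weights, and Zhao et al.~\cite{zhao} take a union of intervals over a sensitivity model. Tudball et al.~\cite{tudball} restrict the weights with auxiliary population information, and screening a nuisance parameter goes back at least to Berger and Boos~\cite{bergerboos}. Sharp bounds and asymptotic inference are available for particular models~\cite{dornguo,bai}. Our contribution is the optimality theory, which holds for all classes and against all valid methods.

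The lower bounds in Theorems~\ref{thm:limit} and~\ref{thm:square} resample from a large random pool, as Barber~\cite{barber} does; see~\cite{robinsritov,shahpeters} for related impossibility results. Gollakota et al.~\cite{gkk} use the same device to relate testable learning to Rademacher complexity, also with a quadratic gap. Our notion of interpolation resembles realizability for partial concept classes~\cite{ahhm}, and its link with uniform convergence is in the spirit of Talagrand~\cite{talagrand}. The compactness argument that makes the lower bound exact is adapted from the theory of Young measures.

The lower bound in Theorem~\ref{thm:rate} concerns a supremum of expectations and uses moment matching~\cite{lns,wuyang}. Such suprema are known to be nearly as hard to estimate as uniform convergence suggests in particular cases, including the $L_1$ distance~\cite{jhw} and Wasserstein and Besov distances~\cite{nwr,liang}. Related testing bounds hold for binary classes~\cite{blais}. Those arguments use the explicit form of the class or an exactly shattered set. To our knowledge the bound for an arbitrary real-valued class is new, as is the halving argument that proves it. Additional structure can allow faster rates~\cite{kongvaliant,zeng}.

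\section{Main theory: Arbitrary shift classes}

Algorithm~\ref{alg} carries out the three steps. It screens with fixed Borel \emph{checks} $g_1,\dots,g_k:\X\to[0,1]$, such as the indicators of the predicted classes. If $k=0$ we set $\What=\W$.

\begin{algorithm}[H]
\caption{Prediction-powered mean estimation under an unknown shift}\label{alg}
\begin{algorithmic}[1]
\Require labeled records, unlabeled features, predictor $f$, class $\W$, checks $g_1,\dots,g_k$, level $\alpha\in(0,1)$
\State $\kappa\gets(\Gamma/\sqrt n+1/\sqrt N)\sqrt{\log(8k/\alpha)/2}$ \Comment{tolerance}
\State $\What\gets\{w\in\W:|P_n^w[g_j]-Q_N[g_j]|<\kappa\text{ for all }j\le k\}$ \Comment{plausible shifts}
\State $\hat\theta_w\gets Q_N[f]+P_n^w[D]$ for $w\in\What$ \Comment{rectified estimates}
\State $\lambda\gets\log(10/\alpha)$, \quad $\hat\varepsilon\gets P_n[|D|]$
\State $\omega\gets\Gamma\bigl(\sqrt{2\hat\varepsilon\lambda/n}+3\lambda/n\bigr)+\sqrt{\lambda/(2N)}$ \Comment{radius for a known shift}
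\Ensure $\CPP=\{\theta:\inf_{w\in\What}|\theta-\hat\theta_w|\le\omega\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Validity]\label{thm:valid}
For every shift class, predictor, list of checks and pair of sample sizes, $\CPP$ is valid.
\end{theorem}

The proofs of all theorems and corollaries are in Appendix~\ref{app}.

\subsection{The limit of valid inference}

The warmup suggests replacing weight functions by random weights that the class can fit on every finite sample.

\begin{definition}
Let $T\in[1,\Gamma]$ be a random variable jointly distributed with $Z\sim P$. Call $T$ \emph{interpolable} if, for every $m$, i.i.d.\ copies $(Z_i,T_i)$ satisfy
\[
\inf_{w\in\W}\ \max_{i\le m}|w(S_i)-T_i|=0\quad\text{almost surely}.
\]
Call $T$ \emph{compatible} if $\E[Tg(X)]=\E[T]\,Q[g]$ for every bounded Borel $g$ on $\X$. The \emph{limit set} at $(P,Q)$ is
\[
\Tlim=\left\{\frac{\E[TY]}{\E[T]}: T\text{ is interpolable and compatible}\right\}.
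\]
\end{definition}

Taking $T=w(S)$ shows that $\Tid\subseteq\Tlim$. We call a sequence of checks \emph{determining} if two distributions on $\X$ that give the same mean to every $g_j$ are equal. The indicators of a countable algebra generating the Borel sets are an example.

\begin{theorem}[Exact limit]\label{thm:limit}
Fix any shift class $\W$, any $P$, and any $Q=P^{w^*}$ with $w^*\in\W$.
\begin{enumerate}
\item[(a)] For all $n$ and $N$, every valid confidence set $\C$ satisfies
\[
\Pr(\theta\in\C)\ge1-\alpha\qquad\text{for every }\theta\in\Tlim.
\]
\item[(b)] Run Algorithm~\ref{alg} with the first $k_n$ checks of a determining sequence. If $N=N_n\to\infty$, $k_n\to\infty$ and $\log k_n=o(\min(n,N_n))$, then almost surely, for every $\eta>0$ and all large $n$,
\[
\CPP\subseteq\{\theta:\dist(\theta,\Tlim)<\eta\}.
\]
\end{enumerate}
\end{theorem}

Thus a value can eventually be ruled out by some valid method if and only if it lies outside the closure of $\Tlim$, and Algorithm~\ref{alg} rules out all such values. Part (a) applies even to a method tailored to the true $(P,Q)$. Its proof uses validity only at distributions supported on finitely many draws from $P$. It therefore remains true when a relation such as $S=X$ is known in advance, and the same holds for the next theorem.

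\subsection{Comparison in finite samples}

Now suppose that the target is observed through a feature with finitely many values. This is the case when only the predicted class is used, as in the label-shift method of~\cite{ppi}. The attribute $S$ and the class $\W$ remain arbitrary. In the following statement, $A$ is a null hypothesis that we hope to reject.

\begin{theorem}[Optimality up to squaring]\label{thm:square}
Let $\X$ be finite, let $Q_X(x)\ge q>0$ for all $x$, and use the indicators of the points of $\X$ as checks. There is a constant $c=c(\Gamma,\alpha,q)$ such that, for every $\W$, every such $(P,Q)$, every closed $A\subseteq\R$ and all $n\le m\le N$, at least one of the following holds.
\begin{enumerate}
\item[(i)] With $m$ labeled and $N$ unlabeled points, $\CPP$ is disjoint from $A$ with probability at least $1-\alpha$.
\item[(ii)] Every valid confidence set based on $n$ labeled points, even one that is given $Q_X$ exactly, comes within $c/\sqrt m$ of $A$ with probability at least $1-\alpha-n^2/m-c\sqrt{n/m}$.
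\end{enumerate}
\end{theorem}

Take $m$ to be a large multiple of $n^2$. If any valid method excludes a neighborhood of $A$ of radius $1/n$ with power bounded above its level, then Algorithm~\ref{alg} excludes $A$ with $m$ labels.

The square cannot be improved. Let $X$ be constant, $S$ uniform on $K$ values, $Y$ an independent fair coin, and $\W=[1,\Gamma]^K$ with $\Gamma>1$. For $m\le K$, a constant fraction of the labeled points have a value of $S$ that occurs only once. Their weights can be chosen freely, so $\CPP$ extends a constant distance beyond $1/2$. On the other hand, $O(\sqrt K)$ labels suffice to test the uniformity of $(S,Y)$ against a fixed total variation distance $\delta$~\cite{paninski}, after randomly rounding $Y$ to $\{0,1\}$. Reporting $1/2\pm\Gamma\delta$ when that test accepts, and $[0,1]$ otherwise, is valid.

\subsection{The minimax rate}

The competitor just described is built for one distribution. We now show that no method has more than a logarithmic advantage uniformly over distributions, whatever the class.

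We consider upper confidence bounds; lower bounds are symmetric. If the populations were known, rectifying $f$ against the least favorable shift would give
\[
U_f=Q[f]+\sup_{w\in\W}P^w[D].
\]
Define the minimax excess at prediction error $\varepsilon$ by
\[
\cE(n,N,\varepsilon)=\inf_{\widehat U}\ \sup_{P,\,w^*:\ P[|D|]\le\varepsilon}\E\bigl(\widehat U-U_f\bigr)_+,
\]
where the infimum is over all $\widehat U$ such that $(-\infty,\widehat U]$ is valid. The joint law of $(X,S,Y)$ is otherwise unrestricted. The worst-case Rademacher complexity of the class is
\[
\rad_m=\sup_{s_1,\dots,s_m\in\cS}\ \E\sup_{w\in\W}\frac1m\sum_{i=1}^m\sigma_iw(s_i).
\]

\begin{theorem}[Minimax rate for every class]\label{thm:rate}
Let $\alpha\le1/2$, $N\ge n$, $1/n\le\varepsilon\le1$ and $m=\lceil\varepsilon n\rceil$. Suppose the range of $f$ contains $0$, $1/2$ and $1$. There are constants $c,C>0$, depending only on $\Gamma$ and $\alpha$, such that for every shift class,
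\[
c\left(\frac{\varepsilon\,\rad_m}{\log^{7/2}(2m)}+\sqrt{\frac\varepsilon n}+\frac1{\sqrt N}\right)
\le\cE(n,N,\varepsilon)\le
C\left(\varepsilon\,\rad_m+\sqrt{\frac\varepsilon n}+\frac1{\sqrt N}\right).
\]
The upper bound is attained by $\widehat U=\sup\CPP$, with any checks and without knowledge of $\varepsilon$.
\end{theorem}

The last two terms are present even without shift. The first is the cost of not knowing the shift. When predictions are either right or wrong, only about $\varepsilon n$ labeled points carry an error, and the first term measures how well the class can overfit those points.

\paragraph{The benchmark.} In every instance used for the lower bound, $U_f=\sup\Tid$. Also, when $\W$ is convex and closed in $L_1(P)$, the infimum of $U_f$ over all bounded real-valued $f$ equals $\sup\Tid$. Indeed, $U_f\ge\sup\Tid$ always. For $u>\sup\Tid$, consider $P[w\cdot(Y-u-f+Q[f])]$. Its infimum over $f$ is $-\infty$ unless $w(S)$ is compatible, and then it is at most $\sup\Tid-u<0$. Since $\W$ is weakly compact in $L_2(P)$, the minimax theorem gives one $f$ that makes the expression negative for all $w$. For this $f$ we have $U_f\le u$.

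\paragraph{Idea of the lower bound.} We give the prediction errors small biases with random signs, spread over $j$ attribute values. The least favorable rectifier is then a weighted Rademacher average. As $j$ is halved from $m$ down to zero, the largest such average must drop noticeably at some step. At that step we rescale the biases at random in two ways. One only increases them, and the other sets most of them to zero. The two rescalings share many moments, so the data cannot distinguish them. Both also leave the expected squared size of the biases almost unchanged, which keeps the drop visible without any knowledge of the geometry of $\W$.

\section{Applications}

\subsection{When identification is enough}

Recall that $\W$ is a Glivenko--Cantelli class for a law $\pi$ on $\cS$ if and only if $\rad_m(\pi)\to0$, where $\rad_m(\pi)=\E\sup_w m^{-1}\sum_i\sigma_iw(S_i)$ and the $S_i$ are i.i.d.\ from $\pi$. Let $\overline\W$ be the closure of $\W$ in $L_1(\pi)$.

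\begin{cor}[Attaining the identified set]\label{cor:gc}
The limit set equals the identified set of $\overline\W$ at every $(P,Q)$ with $S\sim\pi$ under $P$ if and only if $\W$ is a Glivenko--Cantelli class for $\pi$.
\end{cor}

So identification calculations can be trusted, up to closure, for arbitrary shifts among countably many labels and for shifts that are monotone in a real label. The same is true for uniformly Lipschitz shifts in Euclidean features and labels.

\subsection{Joint covariate and label shift}

A covariate shift composed with a label shift has weights of product form. Let $S=(S',S'')$, where $S'$ has no atoms under $P$ and $S''$ takes finitely many values. Let $\W$ consist of all products $a(s')b(s'')$ of Borel functions with values in $[1,\Gamma_1]$ and $[1,\Gamma_2]$, so that $\Gamma=\Gamma_1\Gamma_2$.

\begin{cor}[Product shifts]\label{cor:joint}
A weight $T$ is interpolable if and only if $T=V\,b(S'')$ for one such function $b$ and a random variable $V\in[1,\Gamma_1]$ with arbitrary dependence on $Z$. In particular, let $\Gamma_2=1$, let $Y$ be binary, let $Q=P$, and put $v=\E\Var(Y\mid X)$. Then
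\[
\Bigl[\theta^*\pm\tfrac{\Gamma-1}{\Gamma+1}\,v\Bigr]\subseteq\Tlim\subseteq\bigl[\theta^*\pm(\Gamma-1)\,v\bigr].
\]
\end{cor}

The assumption on the discrete factor keeps its force. The assumption on the continuous factor is worth no more than its range, whether $S'$ is a feature or a continuous label. The width that remains in the second statement is proportional to the error of the best possible predictor. More informative features reduce it, while more labels do not.

\subsection{Counting labels}

Table~\ref{tab} combines Theorem~\ref{thm:rate} with standard values of the Rademacher complexity. Without shift, a predictor with error $\varepsilon$ multiplies the required number of labels by $\varepsilon$. For a rich class of shifts the saving is larger.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Shift class & $\rad_m$ & Minimax excess & Labels for excess $\delta$\\
\midrule
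Monotone in a real attribute & $m^{-1/2}$ & $\sqrt{\varepsilon/n}$ & $\varepsilon/\delta^2$\\
Arbitrary on $K$ categories & $\min(1,\sqrt{K/m})$ & $\min(\varepsilon,\sqrt{K\varepsilon/n})$ & $K\varepsilon/\delta^2$\\
$1$-Lipschitz on $[0,1]^d$, $d\ge3$ & $m^{-1/d}$ & $\varepsilon^{1-1/d}n^{-1/d}$ & $\varepsilon^{d-1}/\delta^d$\\
\bottomrule
\end{tabular}
\caption{Rates for large $N$ and $\delta\ll\varepsilon$, up to logarithms and constants depending on $\Gamma>1$, $\alpha$ and $d$.}\label{tab}
\end{table}

\section{Extensions}

\subsection{Convex estimation}\label{sec:convex}

Let $\ell_\theta(z)$ be convex and differentiable in $\theta\in\R^p$, with gradient in $[-1/2,1/2]^p$, and let $\theta^*$ minimize $Q[\ell_\theta-\ell_0]$. Let $G_\theta(x)\in[-1/2,1/2]^p$ be a predicted gradient that is continuous in $\theta$. Following~\cite{ppi}, we test whether the rectified gradient vanishes:
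\[
\CPP=\Bigl\{\theta:\inf_{w\in\What}\bigl\|Q_N[G_\theta]+P_n^w[\nabla\ell_\theta-G_\theta]\bigr\|_\infty\le\omega(\theta)\Bigr\}.
\]
Here $\omega(\theta)$ is the radius of Algorithm~\ref{alg} with $\lambda=\log(10p/\alpha)$ and $\hat\varepsilon=P_n[\|\nabla\ell_\theta-G_\theta\|_\infty]$. Let $\Tlim$ now be the set of $\theta$ that minimize $\E[T(\ell_\theta-\ell_0)]$ for some interpolable and compatible $T$.

\begin{cor}[Convex estimands]\label{cor:convex}
This set $\CPP$ is valid. Under the conditions of Theorem~\ref{thm:limit}(b), almost surely every accumulation point of every sequence $\theta_n\in\CPP$ lies in $\Tlim$. Conversely, if $\theta$ is the unique minimizer for some interpolable and compatible $T$, then every valid confidence set contains $\theta$ with probability at least $1-\alpha$.
\end{cor}

\subsection{Remaining questions}

Our weights are bounded above and below, which excludes target subpopulations that are absent from the labeled population. Theorem~\ref{thm:rate} is a worst case over the relation between $X$ and $S$. A known relation such as $S=X$ can permit faster rates, which we do not determine. Finally, the results are statistical. The endpoints of $\CPP$ are linear-fractional programs when $\W$ is polyhedral on the sample, but we make no claim of efficient computation for general classes.

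\begin{thebibliography}{99}\small
\bibitem{ppi} A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic, ``Prediction-powered inference,'' \emph{Science}, vol. 382, pp. 669--674, 2023. arXiv:2301.09633.
\bibitem{robinsritov} J. M. Robins and Y. Ritov, ``Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models,'' \emph{Stat. Med.}, vol. 16, 1997.
\bibitem{lipton} Z. Lipton, Y.-X. Wang, and A. Smola, ``Detecting and correcting for label shift with black box predictors,'' \emph{ICML}, 2018.
\bibitem{lihanma} M. Li, K. Han, and Y. Ma, ``From matrix inversion to constraints: Provably tighter confidence regions for importance weights in label shift,'' arXiv:2609.14802, 2026.
\bibitem{zou} R. Zou, D. Witten, and B. Williamson, ``Generalized prediction-powered inference, with application to binary classifier evaluation,'' arXiv:2602.10332, 2026.
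\bibitem{multisource} W. Li, F. Jiang, and X. Zhang, ``Multi-source prediction-powered inference,'' arXiv:2606.21232, 2026.
\bibitem{design} V. Chernozhukov, J. Li, A. Ni, A. Horta\c{c}su, and B. Zhang, ``Design-based inference with AI predictions,'' arXiv:2611.39336, 2026.
\bibitem{sjs} L. Chen, M. Zaharia, and J. Zou, ``Estimating and explaining model performance when both covariates and labels shift,'' \emph{NeurIPS}, 2022.
\bibitem{tasche} D. Tasche, ``Factorizable joint shift in multinomial classification,'' \emph{Mach. Learn. Knowl. Extr.}, vol. 4, 2022.
\bibitem{aronow} P. M. Aronow and D. K. K. Lee, ``Interval estimation of population means under unknown but bounded probabilities of sample selection,'' \emph{Biometrika}, vol. 100, 2013.
\bibitem{zhao} Q. Zhao, D. S. Small, and B. B. Bhattacharya, ``Sensitivity analysis for inverse probability weighting estimators via the percentile bootstrap,'' \emph{J. R. Stat. Soc. B}, vol. 81, 2019.
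\bibitem{tudball} M. J. Tudball, R. A. Hughes, K. Tilling, J. Bowden, and Q. Zhao, ``Sample-constrained partial identification with application to selection bias,'' \emph{Biometrika}, vol. 110, 2023.
\bibitem{bergerboos} R. L. Berger and D. D. Boos, ``P values maximized over a confidence set for the nuisance parameter,'' \emph{J. Amer. Statist. Assoc.}, vol. 89, 1994.
\bibitem{dornguo} J. Dorn and K. Guo, ``Sharp sensitivity analysis for inverse propensity weighting via quantile balancing,'' \emph{J. Amer. Statist. Assoc.}, vol. 118, 2023.
\bibitem{bai} Y. Bai, K. Ponomarev, A. Santos, A. M. Shaikh, M. Tabord-Meehan, and A. Torgovitsky, ``Inference for linear systems with unknown coefficients,'' arXiv:2604.24904, 2026.
\bibitem{barber} R. F. Barber, ``Is distribution-free inference possible for binary regression?'' \emph{Electron. J. Stat.}, vol. 14, 2020.
\bibitem{shahpeters} R. D. Shah and J. Peters, ``The hardness of conditional independence testing and the generalised covariance measure,'' \emph{Ann. Statist.}, vol. 48, 2020.
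\bibitem{gkk} A. Gollakota, A. R. Klivans, and P. K. Kothari, ``A moment-matching approach to testable learning and a new characterization of Rademacher complexity,'' \emph{STOC}, 2023.
\bibitem{ahhm} N. Alon, S. Hanneke, R. Holzman, and S. Moran, ``A theory of PAC learnability of partial concept classes,'' \emph{FOCS}, 2021.
\bibitem{talagrand} M. Talagrand, ``The Glivenko--Cantelli problem,'' \emph{Ann. Probab.}, vol. 15, 1987.
\bibitem{lns} O. Lepski, A. Nemirovski, and V. Spokoiny, ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probab. Theory Related Fields}, vol. 113, 1999.
\bibitem{wuyang} Y. Wu and P. Yang, ``Minimax rates of entropy estimation on large alphabets via best polynomial approximation,'' \emph{IEEE Trans. Inform. Theory}, vol. 62, 2016.
\bibitem{jhw} J. Jiao, Y. Han, and T. Weissman, ``Minimax estimation of the $L_1$ distance,'' \emph{IEEE Trans. Inform. Theory}, vol. 64, 2018.
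\bibitem{nwr} J. Niles-Weed and P. Rigollet, ``Estimation of Wasserstein distances in the spiked transport model,'' \emph{Bernoulli}, vol. 28, 2022.
\bibitem{liang} T. Liang, ``Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM,'' arXiv preprint, 2019.
\bibitem{blais} E. Blais, R. Ferreira Pinto Jr., and N. Harms, ``VC dimension and distribution-free sample-based testing,'' \emph{STOC}, 2021.
\bibitem{kongvaliant} W. Kong and G. Valiant, ``Estimating learnability in the sublinear data regime,'' arXiv:1805.01626, 2018.
\bibitem{zeng} Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy, ``Causal inference with high-dimensional discrete covariates,'' arXiv:2405.00118, 2024.
\bibitem{paninski} L. Paninski, ``A coincidence-based test for uniformity given very sparsely sampled discrete data,'' \emph{IEEE Trans. Inform. Theory}, vol. 54, 2008.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
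\bibitem{hp} N. L. Hjort and D. Pollard, ``Asymptotics for minimisers of convex processes,'' technical report, Yale University, 1993.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We use the standard inequalities of Hoeffding, Bernstein, Efron--Stein and Pinsker, together with symmetrization and contraction; see~\cite{blm}. The screening inequalities are strict, so replacing $\W$ by $\W_0$ does not change $\CPP$. Whenever a weight must be chosen measurably, we take the first suitable member of $\W_0$.

\subsection{Proof of Theorem~\ref{thm:valid}}

Write $w=w^*$. For any bounded $h$, the variable $w(S)(h(Z)-Q[h])$ has mean zero under $P$. Since $P_n[w]\ge1$,
\begin{equation}\label{eq:ratio}
|P_n^w[h]-Q[h]|\le\bigl|P_n[w\cdot(h-Q[h])]\bigr|.
\end{equation}
For $h=g_j$, this variable lies in an interval of length $\Gamma$. Apply Hoeffding's inequality to it and to $Q_N[g_j]$. Each of the $2k$ two-sided bounds fails with probability at most $\alpha/(4k)$, so $w\in\What$ with probability at least $1-\alpha/2$.

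Now take $h=D$ and let $\varepsilon_0=P[|D|]$. The variable $\zeta=w\cdot(D-Q[D])$ satisfies $|\zeta|\le2\Gamma$. Because $Q[D]$ minimizes the weighted squared error,
\[
P[\zeta^2]\le\Gamma P[w(D-Q[D])^2]\le\Gamma P[wD^2]\le\Gamma^2\varepsilon_0.
\]
Bernstein's inequality, the lower-tail bound for nonnegative variables, and Hoeffding's inequality give, outside an event of probability $5e^{-\lambda}=\alpha/2$,
\[
|P_n[\zeta]|\le\Gamma\sqrt{\frac{2\varepsilon_0\lambda}n}+\frac{2\Gamma\lambda}{3n},\qquad
\hat\varepsilon\ge\varepsilon_0-\sqrt{\frac{2\varepsilon_0\lambda}n},\qquad
|Q_N[f]-Q[f]|\le\sqrt{\frac\lambda{2N}}.
\]
The second bound implies $\sqrt{\varepsilon_0}\le\sqrt{\hat\varepsilon}+\sqrt{2\lambda/n}$. Together with \eqref{eq:ratio} and $\theta^*=Q[f]+Q[D]$, this gives $|\hat\theta_w-\theta^*|\le\omega$. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

\paragraph{Part (a).} Let $\theta=\E[TY]/\E[T]$ with $T$ interpolable and compatible. Draw a pool $(Z_i,T_i)_{i\le m}$ of i.i.d.\ copies, and choose $w\in\W_0$ with $\max_i|w(S_i)-T_i|\le1/m$. Let $P'$ be the empirical distribution of $Z_1,\dots,Z_m$ and let $Q'=(P')^w$. The pair $(P',Q')$ belongs to the model. Its estimand $\theta'=Q'[Y]$ converges to $\theta$ in probability as $m\to\infty$.

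Keep $n$ and $N$ fixed, and let $\varphi\in[0,1]$ be a measurable function of the data. Its expectation under $(P',Q')$, averaged over the pool, is
\[
\E\Biggl[\frac1{m^{n+N}}\sum_{i_1,\dots,i_n,\,j_1,\dots,j_N}\varphi(Z_{i_1},\dots,Z_{i_n},X_{j_1},\dots,X_{j_N})\prod_{l=1}^N\frac{w(S_{j_l})}{P'[w]}\Biggr].
\]
Every summand is at most $\Gamma^N$. The tuples with a repeated index form a vanishing fraction of all tuples, and $P'[w]\to\E[T]$ in probability. Hence the display converges to
\[
\E\Biggl[\varphi(Z_1,\dots,Z_n,X_{n+1},\dots,X_{n+N})\prod_{l=1}^N\frac{T_{n+l}}{\E[T]}\Biggr].
\]
By compatibility, this is the expectation of $\varphi$ under $(P,Q)$.

Let $\varphi$ be the conditional probability, given the data, that $\dist(\theta,\C)<\eta$. By validity at $(P',Q')$, the first display is at least $1-\alpha-\Pr(|\theta'-\theta|\ge\eta)$. Letting $m\to\infty$ gives $\Pr(\dist(\theta,\C)<\eta)\ge1-\alpha$ under $(P,Q)$. Now let $\eta\downarrow0$ and use that $\C$ is closed.

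\medskip
For part (b) we must take limits of weights that were chosen after seeing the data. In the next lemma, the exceptional null set does not depend on that choice.

\begin{lemma}\label{lem:compact}
Let $\Phi$ be a countable family of bounded functions $\phi(z_1,\dots,z_m;t_1,\dots,t_m)$ that are Borel in $z$ and continuous in $t\in[1,\Gamma]^m$, where $m$ may depend on $\phi$. Almost every i.i.d.\ sequence $Z_1,Z_2,\dots$ from $P$ has the following property. For every array $t_{n,i}\in[1,\Gamma]$, set $M_n=n^{-1}\sum_{i\le n}\delta_{(Z_i,t_{n,i})}$. Then every subsequence has a further subsequence along which
\[
M_n^{\otimes m}[\phi]\to M^{\otimes m}[\phi]\qquad\text{for all }\phi\in\Phi,
\]
for some distribution $M$ with $Z$-marginal $P$.
\end{lemma}

\begin{proof}
The map $z\mapsto\phi(z;\cdot)$ is Borel with values in the separable Banach space $C([1,\Gamma]^m)$. It can be approximated in $L_1(P^{\otimes m})$ by simple maps, and hence by bounded continuous maps. So for every integer $l\ge1$ there is a bounded, jointly continuous $\phi_l$ such that
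\[
e_l(z)=\sup_t|\phi(z;t)-\phi_l(z;t)|\quad\text{satisfies}\quad P^{\otimes m}[e_l]\le1/l.
\]
Almost surely $P_n\to P$ weakly. By the strong law for V-statistics with bounded kernels, almost surely $P_n^{\otimes m}[e_l]\to P^{\otimes m}[e_l]$ for all $\phi$ and $l$. Fix a sample path with these properties.

For any array the measures $M_n$ are tight, since $(P_n)$ is tight and $[1,\Gamma]$ is compact. Pass to a subsequence with $M_n\to M$ weakly. Then $M$ has $Z$-marginal $P$, and $M_n^{\otimes m}[\phi_l]\to M^{\otimes m}[\phi_l]$. Therefore
\[
\limsup_n\bigl|M_n^{\otimes m}[\phi]-M^{\otimes m}[\phi]\bigr|\le\lim_nP_n^{\otimes m}[e_l]+P^{\otimes m}[e_l]\le2/l
\]
for every $l$.
\end{proof}

\paragraph{Part (b).} Let $\Phi$ consist of $t$, $ty$, $tf(x)$, all $tg_j(x)$, and the functions
\[
d_m(z;t)=\inf_{w\in\W_0}\max_{i\le m}|w(s_i)-t_i|,\qquad m\ge1.
\]
Each $d_m$ is Borel in $z$ and Lipschitz in $t$, and it is unchanged if the infimum is taken over $\W$. Fix a sample path on which Lemma~\ref{lem:compact} applies and on which $Q_N[f]\to Q[f]$ and $Q_N[g_j]\to Q[g_j]$ for all $j$.

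Suppose the conclusion fails for some $\eta$. Since $\omega\to0$, there are weights $w_n\in\What$, for infinitely many $n$, with $\dist(\hat\theta_{w_n},\Tlim)\ge\eta/2$. Apply the lemma with $t_{n,i}=w_n(S_i)$, and let $(Z,T)\sim M$.

The single function $w_n$ fits every tuple of atoms of $M_n$, so $M_n^{\otimes m}[d_m]=0$. Hence $M^{\otimes m}[d_m]=0$ for all $m$, and $T$ is interpolable. Since $k_n\to\infty$ and $\kappa\to0$, screening gives
\[
\frac{\E[Tg_j(X)]}{\E[T]}=\lim_nP_n^{w_n}[g_j]=Q[g_j]\qquad\text{for all }j.
\]
The checks are determining, so $T$ is compatible. Consequently
\[
\hat\theta_{w_n}\to Q[f]+\frac{\E[T(Y-f(X))]}{\E[T]}=\frac{\E[TY]}{\E[T]}\in\Tlim,
\]
which is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:square}}

Constants in $O(\cdot)$ depend only on $\Gamma$, $\alpha$ and $q$. Run the algorithm with $m$ labeled points. Since $k=|\X|\le1/q$ and $N\ge m$, both $\omega$ and $\rho:=2\kappa/q$ are $O(m^{-1/2})$. We may assume $\rho\le1/2$, because otherwise (ii) is vacuous for large $c$.

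Suppose (i) fails. Let $F$ be the event that $\CPP$ meets $A$ and $\max_x|Q_N(x)-Q_X(x)|\le\kappa$. The second condition fails with probability at most $\alpha/4$, so $\Pr(F)\ge\alpha/2$. On $F$, choose $w\in\What\cap\W_0$ with $\dist(\hat\theta_w,A)<2\omega$. Then
\[
|P_m^w(X=x)-Q_X(x)|\le2\kappa\le\rho\,Q_X(x)\qquad\text{for all }x.
\]
Put $e(x)=Q_X(x)/P_m^w(X=x)$. Let $P'$ be proportional to $e(X)P_m$ and let $Q'=(P')^w$. Then $Q'=e(X)P_m^w$, so the features have exactly the law $Q_X$ under $Q'$. Moreover $|Q'[D]-P_m^w[D]|\le\rho$ and $|Q'[f]-Q_N[f]|\le\rho$. The estimand of $(P',Q')$ is thus within $2\omega+2\rho=O(m^{-1/2})$ of $A$.

Now draw the pool conditionally on $F$, and then draw $n$ labeled points from $P'$. For this data, a valid set comes within $O(m^{-1/2})$ of $A$ with probability at least $1-\alpha$. We bound the total variation distance between the law of these points and $P^{\otimes n}$ in three steps.

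First, $|dP'/dP_m-1|\le4\rho$. By Pinsker's inequality, drawing from $P_m$ instead of $P'$ costs at most $\rho\sqrt{8n}$. Second, drawing without replacement costs at most $n^2/m$. The event $F$ is symmetric in the labeled points, so the resulting law is that of $(Z_1,\dots,Z_n)$ given $F$. Third, the law of $(Z_1,\dots,Z_m)$ given $F$ has relative entropy at most $\log(2/\alpha)$ with respect to $P^{\otimes m}$. Relative entropy with respect to a product measure is superadditive over blocks. Each of $\lfloor m/n\rfloor$ disjoint blocks of size $n$ therefore has relative entropy at most $\log(2/\alpha)/\lfloor m/n\rfloor$, and Pinsker's inequality gives a cost of $O(\sqrt{n/m})$. Adding the three costs proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:rate}: upper bound}

Let $B_l=\sup_{s_1,\dots,s_l}\E\sup_w|\sum_{i\le l}\sigma_iw(s_i)|$. This sequence is nondecreasing and subadditive, so $B_l\le(1+l/m)B_m$. Centering the class at one of its members gives $B_m\le2m\rad_m+\Gamma\sqrt m$. Since $m\le2\varepsilon n$,
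\begin{equation}\label{eq:Bm}
B_m/n\le4\varepsilon\rad_m+\Gamma\sqrt{2\varepsilon/n}.
\end{equation}
For each $w$ we have $|P^w[D]|\le\Gamma\varepsilon$. As in \eqref{eq:ratio},
\[
|P_n^w[D]-P^w[D]|\le|(P_n-P)[wD]|+\Gamma\varepsilon\,|(P_n-P)[w]|.
\]
Take suprema over $w$ and symmetrize, which also supplies measurable majorants. The second term contributes at most $2\Gamma\varepsilon B_n/n\le4\Gamma B_m/n$. The first contributes at most $(2/n)\,\E\sup_w|\sum_i\sigma_i|D_i|w(S_i)|$.

By Jensen's inequality, the last quantity does not decrease if each $|D_i|$ is replaced by a conditionally independent Bernoulli variable with mean $|D_i|$. The expected number of ones is at most $\varepsilon n\le m$, so the first term contributes at most $4B_m/n$. Finally,
\[
\sup\CPP-U_f\le|Q_N[f]-Q[f]|+\sup_w|P_n^w[D]-P^w[D]|+\omega.
\]
Take expectations of positive parts and use \eqref{eq:Bm}, $\E\sqrt{\hat\varepsilon}\le\sqrt\varepsilon$ and $1/n\le\sqrt{\varepsilon/n}$. \qed

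\subsection{Proof of Theorem~\ref{thm:rate}: lower bound}

We first construct the two rescalings.

\begin{lemma}\label{lem:moments}
Let $L\ge1$ be an integer, $0<\gamma\le1/10$ and $\Lambda=128L^2/\gamma$. There are finitely supported random variables $V^+\in[1,\Lambda]$ and $V^-\in[0,\Lambda]$ with the same first $L$ moments, such that $\Pr(V^-=0)\ge3/4$ and $\E V^\pm\le1+\gamma$.
\end{lemma}

\begin{proof}
Take the nodes $1$, $8$ and $x_i=128i^2/\gamma$ for $i\le L$. For each node $x$ let $c_x=\prod_{x'\ne x}x'/(x'-x)$, where the product is over the other nodes. Lagrange interpolation gives $\sum_xc_x\psi(x)=\psi(0)$ for every polynomial $\psi$ of degree at most $L$. Note that $c_1>0>c_8$. Since
\[
\prod_{l\le L,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2\,(L!)^2}{(L-i)!\,(L+i)!}\le2,
\]
we have $|c_{x_i}|\le16/((x_i-1)(x_i-8))\le64/x_i^2$. Hence $\sum_i|c_{x_i}|x_i\le\gamma$. Also
\[
|c_8|=\frac17\prod_i(1-8/x_i)^{-1}\le\frac17(1-\gamma/8)^{-1}\le\frac16.
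\]
Put $H=\sum_{c_x>0}c_x=1+\sum_{c_x<0}|c_x|$, so that $1\le H\le1+1/6+\gamma<4/3$. Give $V^+$ and $V^-$ the laws
\[
\frac1H\sum_{c_x>0}c_x\delta_x\qquad\text{and}\qquad\frac1H\Bigl(\delta_0+\sum_{c_x<0}|c_x|\delta_x\Bigr).
\]
The interpolation identity shows that their first $L$ moments agree. Moreover $\Pr(V^-=0)=1/H$ and $\E V^+\le(c_1+\gamma)/H\le1+\gamma$.
\end{proof}

It suffices to prove each of the three terms of the lower bound separately.

\paragraph{Step 1: The parametric terms.} Let $S$ be constant, so that $Q=P$ and $U_f=\theta^*$. Suppose two instances have estimands differing by $\Delta$ and data laws within total variation distance $1/4$. Validity at the instance with the larger estimand forces an excess of at least $\Delta$ at the other, with probability at least $1-\alpha-1/4\ge1/4$. So $\cE\ge\Delta/4$.

First let $X$ be constant with $f(X)=1/2$. Let $D=\pm1/2$ with probabilities $\varepsilon(1\pm\delta)/2$, and $D=0$ otherwise. Compare $\delta=0$ with $\delta=1/(4\sqrt{\varepsilon n})$. The relative entropy of the data is at most $n\varepsilon\delta^2=1/16$, so $\cE\ge\sqrt{\varepsilon/n}/32$.

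Next let $X$ take two values and let $Y=f(X)\in\{0,1\}$ have mean $(1+\delta)/2$. Comparing $\delta=0$ with $\delta=1/(4\sqrt{n+N})$ gives $\cE\ge1/(32\sqrt{2N})$.

\paragraph{Step 2: Choosing a scale.} Choose $s_1,\dots,s_m$, not necessarily distinct, with $\E\sup_w\sum_i\sigma_iw(s_i)\ge m\rad_m/2$. Fix any $s_0\in\cS$ and write $\tilde w=w/w(s_0)$. This function takes values in $[1/\Gamma,\Gamma]$ and defines the same reweighting as $w$. For $\xi\in\R^m$, $u\in[0,\infty)^m$ and $0\le j\le m$, define
\begin{gather*}
h(\xi)=\sup_{w\in\W}\sum_{i=1}^m\xi_i\tilde w(s_i),\qquad G(u)=\E\,h(\sigma_1u_1,\dots,\sigma_mu_m),\\
a_j=\max\{G(u):\|u\|_2\le1,\ u\text{ has at most }j\text{ nonzero entries}\}.
\end{gather*}
The function $h$ is convex, positively homogeneous and $\Gamma$-Lipschitz in each coordinate. In each coordinate $G$ extends to an even convex function, so it is nondecreasing. Also $0=a_0\le a_1\le\dots\le a_m$ and $a_j\le\Gamma\sqrt j$.

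We have $\sup_w\sum_i\sigma_iw(s_i)\le\Gamma\,h(\sigma)_+$. The negative part of $h(\sigma)$ is at most $|\sum_i\sigma_i\tilde w_0(s_i)|$ for any fixed $w_0\in\W$, and so has mean at most $\Gamma\sqrt m$. Since $\E h(\sigma)\le\sqrt m\,a_m$,
\begin{equation}\label{eq:ra}
\sqrt m\,\rad_m\le2\Gamma(a_m+\Gamma).
\end{equation}
Let $J=\lfloor\log_2m\rfloor+1$. If $a_m<64\Gamma J$, then \eqref{eq:ra} gives $\varepsilon\rad_m/J\le130\Gamma^2\sqrt{\varepsilon/n}$, and Step 1 completes the proof. Assume from now on that $a_m\ge64\Gamma J$.

Repeated halving, rounded down, takes $m$ to $0$ in $J$ steps. So there is a $j\ge1$ such that
\begin{equation}\label{eq:drop}
a_j-a_{j'}\ge a_m/J,\qquad\text{where }j'=\lfloor j/2\rfloor.
\end{equation}
Fix a vector $u$ attaining $a_j$.

\paragraph{Step 3: Two random signals.} Apply Lemma~\ref{lem:moments} with $L=J+3$ and $\gamma=1/(10J)$. Take i.i.d.\ copies $V_i^\pm$, independent of the signs, and set
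\[
u_i^\pm=u_i\sqrt{V_i^\pm},\qquad\xi_i^\pm=\sigma_iu_i^\pm.
\]
Since $V^+\ge1$, monotonicity gives $\E h(\xi^+)=\E G(u^+)\ge a_j$.

For the other signal, $\E\|u^-\|_2^2\le1+\gamma$. By Hoeffding's inequality, $u^-$ has more than $j/2$ nonzero entries with probability at most $e^{-j/8}$. Homogeneity and the Cauchy--Schwarz inequality give
\[
\E h(\xi^-)=\E G(u^-)\le\sqrt{1+\gamma}\,\bigl(a_{j'}+a_je^{-j/16}\bigr)\le(1+\gamma)(a_{j'}+2\Gamma),
\]
where we used $\sqrt j\,e^{-j/16}\le2$.

The Efron--Stein inequality gives $\Var h(\xi^\pm)\le\Gamma^2\sum_i\Var\xi_i^\pm\le2\Gamma^2$. By Chebyshev's inequality, each of the following holds with probability at least $17/18$:
\begin{equation}\label{eq:sep}
h(\xi^+)\ge H^+:=a_j-6\Gamma,\qquad h(\xi^-)\le H^-:=(1+\gamma)(a_{j'}+2\Gamma)+6\Gamma.
\end{equation}
Both $H^+$ and $H^-$ are positive, because $a_j\ge a_m/J\ge64\Gamma$.

\paragraph{Step 4: The instances.} Define
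\[
\beta=\frac{\gamma\varepsilon}\Gamma,\qquad\tau=\frac\beta{\sqrt{m\Lambda}},\qquad p_i=\frac\beta2\Bigl(u_i^2+\frac1m\Bigr).
\]
Then $\sum_ip_i\le\beta$. Every possible signal satisfies $\tau|\xi_i|\le\beta u_i/\sqrt m\le p_i$.

Given $\xi$, define $P_\xi$ as follows. The feature is constant with $f(X)=1/2$. Draw $I\in\{0,\dots,m\}$ with $\Pr(I=i)=p_i$ for $i\ge1$, and set $S=s_I$. If $I=0$, let $D=0$. If $I=i\ge1$, let $D=\pm1/2$ with probabilities $(1\pm\mu_i)/2$, where $\mu_i=\tau\xi_i/p_i$. Finally set $Y=1/2+D$. Then $P_\xi[|D|]\le\varepsilon$, and
\[
P_\xi[\tilde wD]=\frac\tau2\sum_i\xi_i\tilde w(s_i),\qquad1-\gamma\le P_\xi[\tilde w]\le1+\gamma.
\]
The last bounds use $\tilde w(s_0)=1$ and $\beta\Gamma\le\gamma$. On the two events in \eqref{eq:sep} we therefore have, respectively,
\[
U_f\ge U^+:=\frac12+\frac\tau2(1-\gamma)H^+\qquad\text{and}\qquad U_f\le U^-:=\frac12+\frac\tau2(1+2\gamma)H^-.
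\]
By \eqref{eq:drop}, the choice of $\gamma$, and $a_m\ge64\Gamma J$,
\begin{equation}\label{eq:gap}
U^+-U^-\ge\frac\tau2\Bigl(\frac{a_m}J-5\gamma a_m-16\Gamma\Bigr)\ge\frac{\tau a_m}{8J}.
\end{equation}

\paragraph{Step 5: The two priors are hard to distinguish.} The unlabeled features are constant and carry no information. Reveal the indices $I$ of all labeled points; their law does not depend on $\xi$. Given the indices, the signs of $D$ in different cells are independent under either prior.

Suppose cell $i$ has $n_i$ points. With respect to the uniform law on $\{-1,1\}^{n_i}$, its vector of signs $e$ has density
\[
\E\prod_{l\le n_i}(1+\mu_ie_l)=\sum_{B\subseteq\{1,\dots,n_i\}}\E\bigl[\mu_i^{|B|}\bigr]\prod_{l\in B}e_l.
\]
Under both priors the odd moments of $\mu_i$ vanish, and the even moments agree up to order $2L$. Moments of a higher order $r$ differ by at most $\bar\mu_i^r$, where $\bar\mu_i=\tau u_i\sqrt\Lambda/p_i$. By Parseval's identity, the squared $L_2$ distance between the two densities is at most $\sum_{r>2L}\binom{n_i}r\bar\mu_i^{2r}$.

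Now $\E\binom{n_i}r\le(np_i)^r/r!$ and
\[
np_i\bar\mu_i^2\le\frac{2n\tau^2\Lambda}\beta=\frac{2n\beta}m\le1.
\]
The expected squared distance is thus at most $\sum_{r>2L}1/r!\le2\cdot4^{-L}$. So the expected total variation distance in cell $i$ is at most $2^{-L}$. Summing over cells, the two laws of the data are within $m2^{-L}\le1/8$.

\paragraph{Step 6: Conclusion.} At a fixed $P_\xi$, every $w\in\W$ gives the same law of the data, and $U_f$ is the supremum of the corresponding estimands. A valid bound therefore satisfies $\Pr(\widehat U\ge U_f)\ge1-\alpha$ at every $P_\xi$. Under the prior $\xi^+$, it follows that $\widehat U\ge U^+$ with probability at least $1-\alpha-1/18$.

By Step 5 and \eqref{eq:sep}, under the prior $\xi^-$ we have both $\widehat U\ge U^+$ and $U_f\le U^-$ with probability at least $1-\alpha-2/18-1/8\ge1/4$. So \eqref{eq:gap} gives $\cE\ge\tau a_m/(32J)$. By \eqref{eq:ra}, $a_m\ge\sqrt m\,\rad_m/(4\Gamma)$. Substituting the values of $\tau$, $\beta$ and $\gamma$,
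\[
\cE\ge\frac{\varepsilon\,\rad_m}{1280\,\Gamma^2J^2\sqrt\Lambda}.
\]
Since $\Lambda=1280J(J+3)^2$ and $J\le\log_2(2m)$, this is the claimed bound. \qed

\subsection{Proof of Corollary~\ref{cor:gc}}

Suppose $\rad_m(\pi)\to0$, and let $T$ be interpolable. Symmetrization and contraction give
\[
0=\E\inf_{w\in\W_0}\frac1m\sum_{i\le m}|w(S_i)-T_i|\ \ge\ \inf_{w\in\W_0}\E|w(S)-T|-2\rad_m(\pi).
\]
Letting $m\to\infty$ shows that $T=\bar w(S)$ almost surely for some $\bar w\in\overline\W$. Conversely, every $\bar w\in\overline\W$ is a $\pi$-almost everywhere limit of members of $\W$, so $\bar w(S)$ is interpolable. The two sets therefore agree.

Suppose instead that $\rad_m(\pi)\not\to0$. Let $X$ be constant and let $Y$ be a fair coin independent of $S$. The identified set of $\overline\W$ is $\{1/2\}$. In the algorithm, $\What=\W$ and $\hat\theta_w=P_n^w[Y]$, so
\[
\E\bigl(\sup\nolimits_w\hat\theta_w-\tfrac12\bigr)_+\ge\rad_n(\pi)/(2\Gamma).
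\]
If $\Tlim$ were $\{1/2\}$, the left side would tend to zero by Theorem~\ref{thm:limit}(b) and bounded convergence. Hence $\Tlim\ne\{1/2\}$. \qed

\subsection{Proof of Corollary~\ref{cor:joint}}

If $T=Vb(S'')$, then the values $S_i'$ in a finite sample are almost surely distinct, and we may set $a(S_i')=V_i$. Conversely, let $T$ be interpolable. For a value $s$ of $S''$ with positive probability, let $t_s^-$ and $t_s^+$ be the essential infimum and supremum of $T$ given $S''=s$. Interpolating two points with this value shows that $t_s^+\le\Gamma_1t_s^-$. Also $t_s^+\le\Gamma_1\Gamma_2$. Hence $b(s)=\min(t_s^-,\Gamma_2)$ satisfies $1\le T/b(S'')\le\Gamma_1$ almost surely.

Now let $\Gamma_2=1$ and $Q=P$. Every $T\in[1,\Gamma]$ is interpolable, and compatibility means $\E[T\mid X]=\E[T]$. Multiplying the second term of \eqref{eq:warm} by any number in $[-1,1]$ gives the first inclusion. For the second, a compatible $T$ satisfies
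\[
\frac{\E[TY]}{\E[T]}-\theta^*=\frac{\E\Cov(T,Y\mid X)}{\E[T]}.
\]
For binary $Y$ we have $|\Cov(T,Y\mid X)|\le(\Gamma-1)\Var(Y\mid X)$, and $\E[T]\ge1$. \qed

\subsection{Proof of Corollary~\ref{cor:convex}}

We have $Q[\nabla\ell_{\theta^*}]=0$. Validity follows from the proof of Theorem~\ref{thm:valid}, applied to each coordinate of the gradient, and a union bound.

For the second claim, add to $\Phi$ the coordinates of $t\nabla\ell_\theta(z)$ and $tG_\theta(x)$ for all rational $\theta$. Differentiable convex functions have continuous gradients. So on each ball, the moduli of continuity of $\nabla\ell_\theta(z)$ and $G_\theta(x)$ in $\theta$ tend to zero in mean, by bounded convergence. Apply the strong law to these moduli for countably many balls and scales, and to $Q_N[G_\theta]$ for rational $\theta$. On the resulting almost sure event, convergence at rational $\theta$ implies locally uniform convergence.

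Now let $\theta_n\in\CPP$ converge to $\theta$ along a subsequence. Choose $w_n\in\What$ whose rectified gradient at $\theta_n$ tends to zero. The proof of Theorem~\ref{thm:limit}(b) yields an interpolable and compatible $T$ with $\E[T\nabla\ell_\theta(Z)]=0$. By convexity, $\theta\in\Tlim$.

For the last claim, use the pairs $(P',Q')$ from the proof of Theorem~\ref{thm:limit}(a). The convex functions $\vartheta\mapsto Q'[\ell_\vartheta-\ell_0]$ converge pointwise in probability to $\E[T(\ell_\vartheta-\ell_0)]/\E[T]$. This limit has the unique minimizer $\theta$. For convex functions it follows that, with probability tending to one, a minimizer exists within any fixed distance of $\theta$~\cite{hp}. The rest of that proof is unchanged. \qed

\end{document}
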